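# A Sharp Threshold for Resolving Conflicting Information by Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Disjunctive Maxi-Adjustment (DMA) and the cardinality-maximizing revision-based approach (CMR) of Qi, Liu and Bell keep a sure formula and replace a stratified knowledge base by disjunctions of its formulae. We determine how small an equivalent base of this form can be in the worst case, according to the number of conflicts in which a formula takes part. If each of the $n$ formulae lies in at most two conflicts, then $O(n^4)$ disjunctions of at most four formulae suffice, and both bounds are tight. DMA and CMR can return exponentially many disjunctions on such inputs. With three conflicts per formula, $2^{\Omega(n)}$ disjunctions of $\Omega(n)$ formulae each may be necessary. This lower bound is unconditional. It holds for a single stratum of atoms and a sure formula made of at most $3n/2$ binary negative clauses. It covers every equivalent clausal base over the original atoms, and it also applies to Dalal's revision.

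## 1 Introduction

A standard way to restore the consistency of a knowledge base is to weaken the formulae responsible for conflicts. *Disjunctive Maxi-Adjustment* (DMA) replaces these formulae by disjunctions of them, and thereby compiles the lexicographical system into a classical knowledge base (Benferhat et al. 2004). In (Qi et al. 2005), DMA was generalized to a revision-based approach with two particular versions. One, called DR, uses Dalal's operator (Dalal 1988). The other, called CMR, uses a cardinality-maximizing operator and returns a set of disjunctions equivalent to that of DMA. Qi et al. compare the sizes of the CMR and DMA outputs in two cases, the first being that the conflicts met at each stratum are pairwise disjoint. They also suggest the size of the revised base as a criterion for choosing an operator.

Several lower bounds on size are known. In general, Dalal's revision has no logically equivalent formula of polynomial size unless the polynomial hierarchy collapses (Cadoli et al. 1999). The work closest to ours is (Molinaro et al. 2009), which proves exponential lower bounds for disjunctive databases representing cardinality-based repairs. There the disjunctions must describe the repairs without the help of the constraints. In revision the sure formula stays in the base, and this can save exponentially many disjunctions. When conflicts are the edges of a graph, the disjunctions that may be used are the vertex sets meeting all maximum independent sets. They are known as *blocking sets* (Hols et al. 2019). Alon (2021) gave $n$-vertex graphs with independence number at least $n/4$ whose blocking sets all have size $\Omega(\sqrt n)$. Such graphs must have large degrees, since every closed neighbourhood is a blocking set.

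In this paper, we ask how far the assumption of disjoint conflicts can be relaxed before *every* approach based on disjunctions has exponential output. The *overlap* of an input is the largest number of conflicts containing one formula. For bases of $n$ formulae, we prove that the best choice of disjunctions has the following worst-case behaviour.

| Bound on the overlap | Length of disjunctions | Number of disjunctions |
|---|---|---|
| 1 | $2$ | $\Theta(n^2)$ |
| 2 | $4$ | $\Theta(n^4)$ |
| 3 or more | $\Theta(n)$ | $2^{\Theta(n)}$ |

The first line is elementary. The second follows from the duality theory of edge covers, and it gives an exponential improvement over DMA and CMR. The third is our main result. Its input has only $O(n)$ literals, so the exponent is optimal up to a constant factor even in terms of the length of the input.

Section 2 fixes the notation, and Section 3 places DMA and CMR in a common framework. Section 4 treats overlaps one and two. The main lower bound is proved in Section 5. Section 6 gives a weaker, still superpolynomial, bound for formulae of any fixed depth. Section 7 concludes.

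## 2 Stratified Knowledge Bases and Conflicts

An *instance* $(K,\phi)$ consists of a stratified propositional knowledge base $K=(S_1,\dots,S_k)$ and a consistent sure formula $\phi$. The stratum $S_1$ has the highest priority. We also write $K$ for the set of all $n$ formulae in the strata.

A *conflict* is an inclusion-minimal set $C\subseteq K$ such that $C\cup\{\phi\}$ is inconsistent. The *overlap* of the instance is the largest number of conflicts that contain one formula of $K$. A *correction* is a set $R\subseteq K$ such that $(K\setminus R)\cup\{\phi\}$ is consistent. Equivalently, $R$ meets every conflict.

Give each formula of $S_i$ the weight $(n+1)^{k-i}$, and call a correction *optimal* if its total weight $w(R)$ is minimum. The complements of the optimal corrections are the lexicographically preferred subbases. Let $Lex(K,\phi)$ be a formula whose models are the interpretations satisfying $\phi$ and one of these subbases.

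If $\omega$ is a model of $\phi$, the set $F(\omega)$ of formulae of $K$ falsified by $\omega$ is a correction. Since weights are positive,

$$\omega\models Lex(K,\phi)\quad\text{iff}\quad \omega\models\phi\text{ and }F(\omega)\text{ is optimal}.\tag{1}$$

Our lower bounds use instances of a simple form. Let $V$ be a set of atoms and $\mathcal C$ a family of nonempty subsets of $V$, none containing another. The *atomic instance* of $\mathcal C$ has the single stratum $V$ and the sure formula

$$\phi=\bigwedge_{C\in\mathcal C}\ \bigvee_{a\in C}\neg a.$$

Its conflicts are the members of $\mathcal C$. The map $\omega\mapsto F(\omega)$ is a bijection from the models of $\phi$ over $V$ to the corrections. Moreover, $|F(\omega)|$ is the Hamming distance from $\omega$ to the unique model of the stratum. So on an atomic instance, Dalal's revision and the DR approach also return $Lex(K,\phi)$.

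## 3 Disjunctive Weakening

**Definition 1** *A* weakening *of $(K,\phi)$ is a family $\mathcal B$ of subsets of $K$ such that*

$$\{\phi\}\cup\Big\{\bigvee B: B\in\mathcal B\Big\}\equiv Lex(K,\phi).$$

*Its* size *is $|\mathcal B|$, and its* length *is the largest cardinality of a member of $\mathcal B$.*

**Definition 2** *A set $B\subseteq K$ is* safe *if no optimal correction includes it.*

**Lemma 1** *Suppose that all members of $\mathcal B$ are safe and that every non-optimal correction includes a member of $\mathcal B$. Then $\mathcal B$ is a weakening. For atomic instances the converse also holds.*

**Proof:** An interpretation $\omega$ falsifies $\bigvee B$ iff $B\subseteq F(\omega)$. The first claim now follows from (1). So does the converse, because in an atomic instance every correction equals $F(\omega)$ for some model $\omega$ of $\phi$. ∎

In particular, the family of all safe sets is a weakening, of length at most $n$ and size at most $2^n$.

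DMA and CMR both compute weakenings (Benferhat et al. 2004; Qi et al. 2005, Theorem 1). On a single stratum they act as follows.

- Let $C$ be the union of the conflicts, and let $t$ be the cardinality of an optimal correction. DMA keeps the formulae outside $C$ and adds all $\binom{|C|}{t+1}$ disjunctions of $t+1$ members of $C$.
- CMR forms the disjunctions that take one formula from each preferred subbase, and discards those which are subsumed. What remains is the family of inclusion-minimal safe sets.

With several strata, CMR applies this step to the instances $(S_i,\psi_{i-1})$ in turn. Here $\psi_0=\phi$, and $\psi_i$ is the conjunction of the base obtained after step $i$.

For a loopless multigraph, the *star* of a vertex is the set of edges incident with it. If we take the edges as atoms and the stars as conflicts, the overlap is two. The corrections are then the *edge covers*, that is, the sets of edges which meet all vertices.

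**Example 1** Let $\ell\ge2$, and take vertices $v,v',a_1,b_1,\dots,a_\ell,b_\ell$. For each $i$, take the edges $va_i$ and $b_iv'$ and two parallel edges $a_ib_i$. The atomic instance of the stars has $n=4\ell$ atoms, and its sure formula has $8\ell$ literals.

The optimal corrections are the perfect matchings. Each consists of $va_i$ and $b_iv'$ for one index $i$, together with an edge $a_jb_j$ for every $j\ne i$. Hence every choice of one edge $a_jb_j$ for each of the $\ell$ indices is a minimal safe set. So CMR returns at least $2^\ell$ disjunctions, and DMA returns $\binom{4\ell}{\ell+2}\ge2^\ell$.

Proposition 1 of (Qi et al. 2005) places the generation of the revised base in $F\Delta_2^p$, that is, in polynomial time with an NP oracle. By Example 1, this cannot hold for the explicit list of CMR disjunctions. The next section recovers such a bound when the overlap is at most two.

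## 4 Two Polynomial Cases

### 4.1 Case 1: one conflict per formula

**Proposition 1** *If the overlap is at most one, then the safe sets of at most two formulae form a weakening. For each $n\ge2$ there is an instance of overlap one all of whose weakenings have length at least $2$ and size at least $\binom n2$.*

**Proof:** An optimal correction consists of one lightest formula from each conflict. So a non-optimal correction contains a formula which is in no optimal correction, or two formulae of the same conflict. Lemma 1 gives the first claim.

For the second, take the atomic instance with a single conflict of $n$ atoms. Every pair of atoms is a non-optimal correction with no safe proper subset, so it belongs to every weakening. ∎

### 4.2 Case 2: two conflicts per formula

We use the min-max theorem for weighted edge covers (Edmonds and Johnson 1970; see Schrijver 2003, Chapter 27). For a vertex set $U$, let $E(U)$ be the set of edges with at least one end in $U$.

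**Edge cover theorem** *Consider a loopless multigraph with no isolated vertex and with non-negative integer edge weights $w$. Let $w^*$ be the minimum weight of an edge cover. There are numbers $z_U\ge0$, indexed by the vertex sets $U$ of odd cardinality, such that*

$$\sum_{U:\,e\in E(U)}z_U\le w(e)\ \text{ for every edge }e,\qquad \sum_U z_U\,\frac{|U|+1}{2}=w^*.$$

**Lemma 2** *If the overlap is at most two, then every non-optimal correction includes a safe set of at most four formulae.*

**Proof:** Form a multigraph whose vertices are the conflicts and two further vertices $o,o'$. Each formula becomes an edge of the same weight. A formula lying in two conflicts joins them. A formula lying in one conflict joins it to $o$. A formula lying in no conflict joins $o$ to $o'$. Finally, add an edge $e_0=oo'$ of weight zero.

A set $R\subseteq K$ is a correction iff $R\cup\{e_0\}$ is an edge cover. So the optimal corrections have weight $w^*$. Take the numbers $z_U$ of the theorem, and put

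$$\mathcal U=\{U:z_U>0\},\qquad \rho(e)=w(e)-\sum_{U:\,e\in E(U)}z_U\ \ge0.$$

As $w(e_0)=0$, no member of $\mathcal U$ contains $o$ or $o'$.

For $U\in\mathcal U$ and $B\subseteq K$, let $\partial_UB$ be the set of edges of $B$ with exactly one end in $U$. Define the *waste*

$$\nu_U(B)=|\partial_UB|+\sum_{v\in U}\max(\deg_B(v)-1,\,0).$$

The waste cannot decrease when $B$ grows. A correction $R$ covers every vertex of $U$, so

$$2\,|R\cap E(U)|=|\partial_UR|+\sum_{v\in U}\deg_R(v)=|U|+\nu_U(R).$$

Thus $\nu_U(R)$ is odd, and in particular it is at least $1$. The same identity gives

$$w(R)-w^*=\sum_{e\in R}\rho(e)+\sum_{U\in\mathcal U}z_U\,\frac{\nu_U(R)-1}{2}.$$

All terms on the right are non-negative. Therefore $R$ is optimal iff $\rho$ vanishes on $R$ and $\nu_U(R)=1$ for all $U\in\mathcal U$. It follows that $\{e\}$ is safe whenever $\rho(e)>0$, and that $B$ is safe whenever $\nu_U(B)\ge2$ for some $U\in\mathcal U$.

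Let $R$ be non-optimal. If it contains an edge with $\rho(e)>0$, we are done. Otherwise $\nu_U(R)\ge2$ for some $U\in\mathcal U$. Then $R$ contains one of the following:

- two edges of $\partial_UR$;
- one edge of $\partial_UR$, and two edges at a vertex of $U$;
- three edges at a vertex of $U$;
- two edges at each of two different vertices of $U$.

In each case the listed edges form a set of at most four edges whose waste is at least $2$. ∎

Lemmas 1 and 2 yield the positive result.

**Theorem 1** *If $(K,\phi)$ has overlap at most two, then the safe sets of at most four formulae form a weakening. It has size $O(n^4)$, and it can be computed from $(K,\phi)$ in polynomial time with an NP oracle.*

**Proof:** Only the algorithm remains to be given. Find the minimum weight $w^*$ of a correction by binary search with the oracle. A set $B$ fails to be safe iff some model $\omega$ of $\phi$ has $B\subseteq F(\omega)$ and $w(F(\omega))\le w^*$. This takes one query for each set of at most four formulae. ∎

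The theorem puts no restriction on the formulae, the number of strata or the cardinalities of the conflicts. The algorithm never computes a conflict. Its disjunctions may mix strata, but there is also a stratum-by-stratum version, whose hypothesis relaxes the disjointness assumed in Proposition 4 of (Qi et al. 2005).

**Corollary 1** *Suppose that each instance $(S_i,\psi_{i-1})$ met by CMR has overlap at most two. Then deleting all disjunctions of more than four formulae from the output of CMR leaves an equivalent base.*

**Proof:** Every safe set includes a minimal one. By Lemmas 1 and 2, $\psi_i$ is therefore equivalent to $\psi_{i-1}$ together with those disjunctions of step $i$ which have at most four formulae. Apply induction on $i$. ∎

In Example 1, this reduces at least $2^{n/4}$ disjunctions to $O(n^4)$. Neither bound of Theorem 1 can be improved in general.

**Proposition 2** *For each $n\ge36$ there is an instance of overlap two all of whose weakenings have length at least $4$ and size at least $\lfloor n/36\rfloor^4$.*

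**Proof:** Let $\ell=\lfloor n/36\rfloor$. Replace each of the 36 edges of the complete graph on nine vertices by $\ell$ parallel edges. Take the atomic instance of the stars, and add $n-36\ell$ atoms lying in no conflict. Optimal corrections have five edges.

Fix three vertex-disjoint paths with two edges each. Choosing among the parallel edges gives $\ell^6$ corrections of six edges, none of them optimal. Any three edges of such a correction form either a matching, or a two-edge path and a disjoint edge. They leave three or four vertices uncovered, so they extend to an optimal correction.

By Lemma 1, each of the $\ell^6$ corrections must include a member of the weakening with at least four edges. Such a member is included in at most $\ell^2$ of them. ∎

## 5 Three Conflicts per Formula

From now on the atoms are the vertices of a graph $G$, and the conflicts are its edges. The sure formula is

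$$\phi_G=\bigwedge_{ab\in E(G)}(\neg a\vee\neg b),$$

and the overlap is the maximum degree of $G$. We write $Lex_G$ for the result of the revision, and identify an interpretation with its set of true atoms. The models of $\phi_G$ are the independent sets. The models of $Lex_G$ are the maximum independent sets.

We shall construct independent sets which are one vertex short of the maximum, although no small set of vertices reveals this. The missing unit can be gained at any of linearly many places, but at only one of them at a time. The difficulty is to enforce this with linearly many local constraints. A counter would not do, because inspecting its output shows whether the gain has been taken. Our constraints still allow the gain after any small constant fraction of the variables has been set to false.

Some ingredients are borrowed. Reducing an at-most-one constraint to rows and columns is the idea of the product encoding (Chen 2010). Expanders are used to bound occurrences in (Papadimitriou and Yannakakis 1991), and are pruned to avoid faults in (Upfal 1992). The graph of local assignments comes from (Feige et al. 1996). Doubling variables to turn a width bound into a size bound is familiar from proof complexity (see Ben-Sasson 2009).

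### 5.1 Expanders

Let $m\ge4$ be a power of $4$, and let $[m]=\{0,\dots,m-1\}$. There is an absolute constant $d$ such that, for every such $m$, some $d$-regular multigraph $H$ on $[m]$ has second largest eigenvalue at most $d/64$. Loops are allowed. A fixed power of the Margulis–Gabber–Galil graph has this property (Hoory et al. 2006, Section 8).

Let $e(A,B)$ be the sum of the entries of the adjacency matrix over $A\times B$. The eigenvalue bound gives

$$e(A,A)\le d\,|A|\Big(\frac{|A|}{m}+\frac1{64}\Big).\tag{2}$$

A vertex $i\in A$ is *exposed in $A$* if $e(\{i\},[m]\setminus A)>d/16$.

**Lemma 3** *(a) If $|A|\le7m/8$, then at least $|A|/32$ vertices are exposed in $A$.*

*(b) Every $Z\subseteq[m]$ has a superset $cl(Z)$, with $|cl(Z)|\le64|Z|$, such that no vertex is exposed in $[m]\setminus cl(Z)$.*

**Proof:** (a) Let $x$ vertices be exposed. By (2),

$$\tfrac7{64}\,d|A|\le e(A,[m]\setminus A)\le dx+\tfrac1{16}\,d|A|.$$

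Hence $x\ge3|A|/64$.

(b) Put $cl(\emptyset)=\emptyset$, and put $cl(Z)=[m]$ if $|Z|\ge m/64$. In the remaining case, start from $Z$ and repeatedly add a vertex which is exposed in the current complement. Suppose that $|Z|$ vertices get added, giving a set $Z'$ with $|Z'|=2|Z|<m/32$. Each added vertex has more than $d/16$ edges to earlier vertices, so $e(Z',Z')>d|Z'|/16$. But (2) gives $e(Z',Z')<3d|Z'|/64$. So the process stops sooner, and we take its final set as $cl(Z)$. ∎

### 5.2 A robust at-most-one constraint

For $i,j\in[m]$, let $h(i,j)$ be the inner product modulo 2 of their binary expansions. The matrix $h$ is symmetric, and any two distinct rows of it differ in exactly $m/2$ places.

The $N=m^2$ pairs $(i,j)$ are called *cells*. Each cell has seven Boolean variables

$$u_{ij},\quad r_{ij},\quad c_{ij},\quad p^0_{ij},\quad p^1_{ij},\quad q^0_{ij},\quad q^1_{ij}.$$

**Definition 3** *Under an assignment to these variables, the cell $(i,j)$ is a* root *if $u_{ij}$ is true. It is* good *if the following conditions hold, and* bad *otherwise.*

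(C1) $u_{ij}\to r_{ij}\wedge c_{ij}$.

(C2) $r_{ij}\to p^{h(i,j)}_{ij}$ *and* $c_{ij}\to q^{h(i,j)}_{ij}$.

(C3) $\neg(p^0_{ij}\wedge p^1_{ij})$ *and* $\neg(q^0_{ij}\wedge q^1_{ij})$.

(C4) *For each $f\in\{r,q^0,q^1\}$, if $f_{ij}$ is true then $j$ is not exposed in $\{j':f_{ij'}\text{ is true}\}$.*

(C5) *For each $f\in\{c,p^0,p^1\}$, if $f_{ij}$ is true then $i$ is not exposed in $\{i':f_{i'j}\text{ is true}\}$.*

Informally, a root makes $r$ true on most of its row. That row then spreads its codeword along the columns through $p^0$ and $p^1$, so two such rows clash. Columns behave in the same way: the conditions are invariant under transposing the grid while exchanging $r$ with $c$ and $p$ with $q$.

**Lemma 4** *An assignment with $b$ bad cells has at most $1+593b$ roots.*

**Proof:** Call a row *full* if more than $7m/8$ of its variables $r$ are true. Call a column *full* if the same holds for its variables $c$.

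In a row which is not full, (C4) and Lemma 3(a) show that the number of true variables $r$ is at most 32 times the number of bad cells of that row. By (C1), at most $32b$ good roots lie in such rows. Likewise, at most $32b$ good roots lie in columns which are not full. So all but at most $65b$ roots lie in both a full row and a full column.

If there is at most one full row and at most one full column, the lemma follows. Otherwise we may assume, by symmetry, that there are $a\ge2$ full rows. They contain at most $am$ roots, so it is enough to prove $am\le528b$.

Fix a column $j$, and let $b_j$ be its number of bad cells. For $\beta\in\{0,1\}$, let $a_j^\beta$ be the number of full rows $i$ with $r_{ij}$ true and $h(i,j)=\beta$. We claim that

$$\min(a_j^0,a_j^1)\le33\,b_j.\tag{3}$$

Let $P^\beta=\{i:p^\beta_{ij}\text{ is true}\}$. By (C2), $a_j^\beta\le|P^\beta|+b_j$. If $|P^\beta|\le7m/8$ for some $\beta$, then $|P^\beta|\le32b_j$ by (C5) and Lemma 3(a), and (3) follows. Otherwise $|P^0\cap P^1|>3m/4$, so $b_j>3m/4$ by (C3). Then (3) holds because its left side is at most $m/2$.

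Two distinct full rows both have $r$ true in more than $3m/4$ columns. In at least $m/4$ of these columns their values of $h$ differ. Counting over pairs of full rows and using (3), we obtain

$$\frac{a^2m}{16}\le\binom a2\frac m4\le\sum_ja_j^0a_j^1\le a\sum_j\min(a_j^0,a_j^1)\le33\,ab.$$

Therefore $am\le528b$. ∎

**Lemma 5** *Let $Z$ be a set of fewer than $N/2^{13}$ cells. There is an assignment with no bad cell and exactly one root, under which all variables of the cells in $Z$ are false.*

**Proof:** For a set $Y$ of cells, let $row(Y)$ be obtained by applying $cl$ within every row, and $col(Y)$ by applying it within every column. Put

$$Z_p=col(Z),\qquad Z_r=row(Z_p),\qquad Z_q=row(Z),\qquad Z_c=col(Z_q).$$

Then $|Z_r\cup Z_c|\le2\cdot64^2\,|Z|<N$. Choose a cell $(i_0,j_0)$ outside $Z_r\cup Z_c$, and make exactly the following variables true:

- $u_{i_0j_0}$;
- $r_{i_0j}$ for $(i_0,j)\notin Z_r$, and $c_{ij_0}$ for $(i,j_0)\notin Z_c$;
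- $p^{h(i_0,j)}_{ij}$ for $(i,j)\notin Z_p$, and $q^{h(i,j_0)}_{ij}$ for $(i,j)\notin Z_q$.

Condition (C1) holds by the choice of the root. Condition (C2) holds because $Z_p\subseteq Z_r$ and $Z_q\subseteq Z_c$. Condition (C3) is immediate. Every set occurring in (C4) or (C5) is empty or is the complement of a set given by Lemma 3(b), so it has no exposed vertex. Finally, each of $Z_p,Z_q,Z_r,Z_c$ includes $Z$. ∎

### 5.3 From constraints to conflicts

The *neighbourhood* of a cell $e=(i,j)$ consists of $e$, the cells $(i,j')$ with $j'$ adjacent to $j$ in $H$, and the cells $(i',j)$ with $i'$ adjacent to $i$. It has at most $D=2d+1$ cells. The *scope* $\sigma(e)$ is the set of all variables of these cells. Whether $e$ is good depends only on $\sigma(e)$. Each scope has at most $7D$ variables and meets at most $D^2$ scopes, itself included.

Define a weighted graph $G_m$ as follows. Its vertices are the triples $(e,s,\alpha)$, where $e$ is a cell, $s\in\{1,2\}$, and $\alpha:\sigma(e)\to\{0,1\}$. This vertex has weight $600+\alpha(u_e)$. There are two kinds of edges:

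- $(e,s,\alpha)$ is adjacent to $(e',s,\alpha')$ if $\alpha$ and $\alpha'$ disagree on a common variable;
- $(e,1,\alpha)$ is adjacent to $(e,2,\alpha')$ if $e$ is bad under the coordinatewise conjunction $\alpha\wedge\alpha'$.

The graph has $O(N)$ vertices. Its degrees and weights are bounded by absolute constants.

For assignments $y^1,y^2$ to all the variables, let $I(y^1,y^2)$ be the set of all vertices $(e,s,y^s|_{\sigma(e)})$. It is independent whenever $y^1\wedge y^2$ has no bad cell. Put $I_y=I(y,\bar y)$, where $\bar y$ is the coordinatewise negation of $y$.

**Lemma 6** *The maximum weight of an independent set of $G_m$ is $1201N+1$. Every $I_y$ is independent and has weight $1201N$. For every $y$ and every set $T$ of fewer than $N/(2^{13}D)$ cells, some independent set of maximum weight agrees with $I_y$ on all vertices $(e,s,\alpha)$ with $e\in T$.*

**Proof:** An independent set $I$ has at most one vertex for each of the $2N$ pairs $(e,s)$. Suppose that $g$ pairs have none. For each $s$, the assignments occurring in $I$ are compatible, so they extend to a total assignment $y^s$. A cell for which both pairs are represented is good under $y^1\wedge y^2$. So this assignment has at most $g$ bad cells, and by Lemma 4 it has at most $1+593g$ roots.

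The sum $y^1(u_e)+y^2(u_e)$ equals $2$ at a root and is at most $1$ elsewhere. Hence the weight of $I$ is at most

$$600(2N-g)+N+1+593g\le1201N+1.$$

The assignment $y\wedge\bar y$ is identically false and has no bad cell. So $I_y$ is independent, and its weight is $1201N$.

Given $T$, let $Z$ be the union of the neighbourhoods of its cells, so that $|Z|<N/2^{13}$. Let $x$ be the assignment of Lemma 5, and put $J=I(y\vee x,\bar y\vee x)$. Since $(y\vee x)\wedge(\bar y\vee x)=x$, the set $J$ is independent. It has weight $1201N+1$, because $x$ has exactly one root. It agrees with $I_y$ as required, because $x$ is false on $\sigma(e)$ for every $e\in T$. The case $T=\emptyset$ shows that the upper bound is attained. ∎

Weights and large degrees are removed by a standard splitting of vertices. We record the properties that we need.

**Lemma 7** *Let $G_0$ have $n_0$ vertices, positive integer weights at most $W$, and degrees at most $\Delta$, where $\Delta\ge2$. There is an unweighted graph $G$ of maximum degree at most three, with at most $2W^2\Delta n_0$ vertices, and a map $I\mapsto\hat I$ from independent sets of $G_0$ to independent sets of $G$, such that:*

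*(a) $\hat I$ is a maximum independent set iff $I$ has maximum weight;*

*(b) every vertex $a$ of $G$ has an* owner *$v$ in $G_0$ such that either $a\in\hat I\Leftrightarrow v\in I$ for all $I$, or $a\in\hat I\Leftrightarrow v\notin I$ for all $I$.*

**Proof:** Replace each vertex by as many copies as its weight, and join all copies of adjacent vertices. The new graph has degrees at most $L=W\Delta$. Its independence number is the maximum weight $M$ of an independent set of $G_0$. Let $\kappa$ be the total number of copies.

Now replace each copy by a path on $2L-1$ vertices, and attach the edges of the copy to distinct odd-numbered vertices of the path. This gives $G$. The vertices on the paths of $v$ are owned by $v$. On these paths, let $\hat I$ contain the odd-numbered vertices if $v\in I$, and the even-numbered ones otherwise. Then $\hat I$ is independent, (b) holds, and $|\hat I|$ is the weight of $I$ plus $(L-1)\kappa$.

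An independent set of $G$ has at most $L$ vertices on each path, with equality only if it contains all the odd-numbered ones. The copies at which equality holds are pairwise non-adjacent. So its cardinality is at most $M+(L-1)\kappa$, which proves (a). ∎

### 5.4 The lower bound

Lemmas 6 and 7 lead to the main theorem.

**Theorem 2** *There is a constant $\varepsilon>0$ such that, for every sufficiently large $n$, some graph $G$ with $n$ vertices and maximum degree at most three has the following property. Let $\Sigma$ be a set of formulae over the vertices of $G$ with $\{\phi_G\}\cup\Sigma\equiv Lex_G$. Then:*

*(a) some formula of $\Sigma$ mentions at least $\varepsilon n$ atoms;*

*(b) if $\Sigma$ consists of clauses, then at least $2^{\varepsilon n}$ of them mention at least $\varepsilon n$ atoms each.*

**Proof:** Applied to $G_m$, Lemma 7 gives a graph with at most $Am^2$ vertices, for an absolute constant $A$. Take the largest power $m$ of $4$ with $Am^2\le n$, so that $N=m^2=\Omega(n)$. Add isolated vertices to obtain a graph $G$ with exactly $n$ vertices, and put them into every set $\hat I$.

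Each $\hat I_y$ is a model of $\phi_G$ but not of $Lex_G$. So it falsifies a formula of $\Sigma$. Let $\Sigma'$ be the set of formulae of $\Sigma$ falsified by at least one $\hat I_y$.

Let $\gamma\in\Sigma'$, and let $T$ be the set of cells $e$ such that some atom of $\gamma$ has an owner of the form $(e,s,\alpha)$. We claim that

$$|T|\ge\frac{N}{2^{13}D}.\tag{4}$$

Suppose not, and choose $y$ such that $\hat I_y$ falsifies $\gamma$. Lemma 6 gives an independent set $J$ of maximum weight which agrees with $I_y$ on the owners of the atoms of $\gamma$. By Lemma 7(b), $\hat J$ also falsifies $\gamma$. By Lemma 7(a), $\hat J$ is a model of $Lex_G$, and hence of $\gamma$. This contradiction proves (4). Since $\gamma$ mentions at least $|T|$ atoms, (a) follows.

Now suppose that $\gamma$ is a clause. Choose greedily $T'\subseteq T$, with $|T'|\ge|T|/D^2$, whose cells have pairwise disjoint scopes. For each $e\in T'$, pick a literal of $\gamma$ whose atom has an owner $(e,s,\alpha)$.

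Let $y$ be uniformly random. The event $(e,s,\alpha)\in I_y$ depends only on $y|_{\sigma(e)}$. Its probability is $2^{-|\sigma(e)|}$, which lies between $2^{-7D}$ and $1/2$. By Lemma 7(b), the chosen literal is true in $\hat I_y$ exactly on this event, or exactly on its complement. So the chosen literals are true independently, each with probability at least $2^{-7D}$. Together with (4), this gives

$$\Pr\big[\hat I_y\text{ falsifies }\gamma\big]\le(1-2^{-7D})^{|T'|}\le\exp\Big(-\frac{N}{2^{7D+13}D^3}\Big).$$

Every $\hat I_y$ falsifies some clause of $\Sigma'$. By the union bound,

$$|\Sigma'|\ge\exp\Big(\frac{N}{2^{7D+13}D^3}\Big)=2^{\Omega(n)}.$$

All clauses of $\Sigma'$ satisfy (4), so (b) follows. ∎

**Corollary 2** *For every sufficiently large $n$ there is an instance of overlap at most three, with one stratum of $n$ atoms and a sure formula of at most $3n/2$ binary negative clauses, all of whose weakenings have length $\Omega(n)$ and size $2^{\Omega(n)}$. On this instance, every clausal base over the same atoms which is equivalent to the result of DMA, CMR or DR has $2^{\Omega(n)}$ clauses.*

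**Proof:** Take the atomic instance of the graph of Theorem 2. All three approaches return a base equivalent to $Lex_G$, and disjunctions of atoms are clauses. ∎

Any graph satisfying Theorem 2(b) has treewidth $\Omega(n)$, which explains the use of expanders. This follows from the usual junction tree argument. Two maximum independent sets which agree on a separator can be spliced along it. Both splices are independent and their total cardinality is unchanged, so both are maximum. By induction along a tree decomposition, an interpretation which agrees with some maximum independent set on each bag is itself one. Hence a graph of treewidth $\tau$ needs at most $n2^{\tau+1}$ clauses.

## 6 Nested Weakening

One may try to escape Theorem 2 by nesting conjunctions and disjunctions. Without a limit on the depth, this succeeds. Suppose that the preferred subbases keep $\ell_i$ formulae of $S_i$. Then $Lex(K,\phi)$ is equivalent to $\phi$ together with the statements that at least $\ell_i$ formulae of $S_i$ hold. Each of these statements has a monotone formula of polynomial size (Valiant 1984).

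No fixed depth is enough. We consider circuits over literals, with conjunctions and disjunctions of unbounded fan-in. For fixed $\ell\ge2$, such a circuit of depth $\ell$ for the parity of $t$ bits has size $\exp(\Omega(t^{1/(\ell-1)}))$ (Håstad 1986). We combine this with Lemma 7 and the shift graph used in (Alon 2021).

**Proposition 3** *There is a sequence of $n$-vertex graphs $G$ of maximum degree at most three such that, for every fixed $\ell\ge1$, each depth-$\ell$ circuit $\gamma$ over the vertices with $\phi_G\wedge\gamma\equiv Lex_G$ has size $\exp(\Omega(n^{1/(3\ell+3)}))$.*

**Proof:** Let $s$ be the largest even number with $4s^3\le n$. The vertices of the shift graph are the ordered pairs of distinct elements of $[s]$, and $(i,j)$ is adjacent to every $(j,j')$. In an independent set, no element is both a first and a second coordinate. So the independence number is $s^2/4$. For $z\in\{0,1\}^s$, the independent set

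$$I_z=\{(i,j):z_i=1,\ z_j=0\}$$

is maximum iff $z$ has exactly $s/2$ ones.

Apply Lemma 7 with $W=1$ and $\Delta=2s$, and add isolated vertices as before to obtain $G$. The value of each atom in $\hat I_z$ is a constant, a conjunction $z_i\wedge\neg z_j$, or the negation of one. Substitute these values into a circuit $\gamma$ of size $M$. We obtain a circuit of depth $\ell+1$ and size $M+O(s^2)$ which tests whether $z$ has exactly $s/2$ ones.

By fixing half of the inputs, we can test whether the other half contains any prescribed number of ones. A disjunction over the odd numbers then computes the parity of $s/2$ bits in depth $\ell+2$ and size $O(s(M+s^2))$. Hence $M\ge\exp(\Omega(s^{1/(\ell+1)}))$. ∎

## 7 Conclusions

We have located the overlap at which weakening by disjunctions stops being polynomial. With at most two conflicts per formula, disjunctions of four formulae are enough. If this bound holds at every step of CMR, all its longer disjunctions can be dropped. With three conflicts per formula, every equivalent clausal base over the original atoms may need $2^{\Omega(n)}$ clauses, whichever algorithm produces it.

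The lower bounds concern logical equivalence without new atoms, and the size bounds concern clauses or circuits of fixed depth. The constant $\varepsilon$ of Theorem 2 is extremely small, and we have not tried to optimize it. Its best value remains open, as does the best exponent in Proposition 3.
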